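# Approximating the Makespan Distribution of Recursive Hierarchical Plans in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical plan is usually written as a library of tasks that call one another, so a short plan can unfold into an exponentially large, or infinite, task tree. We consider libraries built from sequence, parallel composition and independent random choice, with unrestricted recursion and nonnegative integer durations written in binary. We give deterministic algorithms that are polynomial in the size of the *library*.

1. For every library, the probability of missing a deadline can be computed to relative error $\delta$, provided that the deadline may move by a factor $1+\varepsilon$. The time is polynomial in $1/\varepsilon$ and $\log(1/\delta)$. Finiteness of the expected makespan is decidable in polynomial time, and a finite expectation has a fully polynomial approximation scheme.
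2. If no chain of consecutive tasks passes through more than $J$ parallel nodes, the deadline need not move. The miss probability $G$ can be computed within $\varepsilon G+\delta$ in time polynomial in $J$, $1/\varepsilon$ and $\log(1/\delta)$. This rests on a trimming operator whose error is independent of the number of copies that are summed.
3. With an exact deadline and no bound on $J$, even additive error $1/4$ is #P-hard. Under the Exponential Time Hypothesis, the dependence on $J$ cannot be subpolynomial.

## 1. Introduction

Cohen, Shimony and Weiss [1] showed how to estimate, with a deterministic guarantee, the probability that a hierarchical plan meets a deadline. Their input is an explicit tree of sequence and parallel nodes with independent random durations at the leaves. Their algorithm propagates distributions towards the root and keeps the supports small by trimming. It is polynomial in the size of the tree and in the inverse of the additive error.

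The tree, however, is seldom what the author of a plan writes down. A hierarchical task network [2] defines each task once and may use it in many places. Plans repeat actions, retry after failures and decompose tasks recursively. The same holds for the models of parallel programs studied by Gelenbe [3] and by Kiefer and Wojtczak [4]. A description with $n$ tasks can then produce trees with $2^{\Omega(n)}$ nodes, or even doubly exponentially many, and the expected size may be infinite.

The existing methods are not polynomial in such a description. Trimming errors add up over all occurrences of a task, and [1] shows that this accumulation really occurs. Dynamic programming over time [4] is polynomial in the deadline, not in its number of digits. Direct simulation has to build the tree.

This paper removes the dependence on the tree. We assume independent random choices, nonnegative integer durations and no decisions at run time. Our first contribution is a polynomial-time algorithm for all such plans, with a multiplicative slack in the deadline (Theorem 3). Its error in the miss probability is relative, however small that probability is. It also yields a fully polynomial approximation scheme for the expected makespan, whenever that is finite (Theorem 4).

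Our second contribution concerns exact deadlines. Here the relevant parameter is the *join depth*, the largest number of parallel nodes on one chain of tasks. We give an algorithm that is polynomial in a bound on the join depth, even when the tree is exponentially long and exponentially wide (Theorem 2). Explicit trees are a special case. The main tool is a new trimming operator whose error does not accumulate over a sum of independent copies (Theorem 1).

Our third contribution is that one of these two concessions, slack or bounded join depth, is needed unless #P is easy (Theorem 5). Sections 3–5 develop the tools, Sections 6 and 7 give the algorithms, and Section 8 gives the lower bounds. Section 11 discusses related work.

## 2. Problem statement

**Definition 1.** A *library* is a set of $n$ tasks, one of which is the root. Each task $A$ has one rule, of one of four kinds:

- *primitive*, $A\to d$, where $d\ge0$ is an integer;
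- *sequence*, $A\to B;C$;
- *parallel*, $A\to B\parallel C$;
- *chance*, $A\to B\oplus_p C$, where $0<p<1$ is rational.

The rules may refer to one another cyclically. We write $s$ for the number of bits in the library.

The *execution* of $A$ is the random tree obtained by expanding rules. A chance node has one child, which is $B$ with probability $p$ and $C$ otherwise, independently of all other nodes. A *chain* is obtained by starting at the root and following both children of a sequence node, one child of a parallel node, and the only child of a chance node.

The *makespan* $X_A$ is the largest total duration of a chain. It is $\infty$ if the execution is infinite. The *join depth* of a finite execution is the largest number of parallel nodes on a chain. We put $G_A(t)=P(X_A>t)$, and omit the subscript for the root.

**Definition 2.** The *deadline problem* for a library and an integer $T\ge1$, given in binary, is to estimate the miss probability $G(T)$.

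Chance rules can encode any explicit duration distribution, so the task trees of [1] are libraries. Repeating a task $N$ times takes $O(\log N)$ rules. We freely nest rules, which only introduces auxiliary tasks.

**Example 1.** Let $D_0\to0\oplus_{1/2}1$ and $D_{i+1}\to D_i;D_i$. Put $A_0=D_k$ and
$$A_{i+1}\to(A_{i+1}\parallel A_{i+1})\oplus_{1/2}A_i .$$
The miss probability $g$ of $A_{i+1}$ satisfies $g=\frac12(2g-g^2)+\frac12G_{A_i}(T)$, so $g=\sqrt{G_{A_i}(T)}$. For $T=2^k-1$ we have $G_{A_0}(T)=2^{-2^k}$, and hence $G_{A_k}(T)=1/2$. The answer thus depends on a doubly exponentially rare event, which any absolute error bound of polynomial length would hide.

We say that $A$ *reaches* $B$ if there is a path from $A$ to $B$ in the graph that joins each task to the tasks in its rule. An execution follows a fixed simple path with probability at least $2^{-s}$. Therefore
$$G_A(t)\ge2^{-s}G_B(t)\qquad\text{whenever $A$ reaches $B$.}\tag{1}$$

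Throughout, $\varepsilon,\delta\in(0,1)$, and all implicit constants are absolute and effective. Running times count bit operations.

Very small numbers are stored in floating point, with a binary exponent. A straight-line program of $m$ additions, multiplications, divisions and square roots of nonnegative numbers can be evaluated to relative error $2^{-b}$ with mantissas of $O(m+b)$ bits. The exponents grow by $O(m)$ bits. We call such a program *subtraction-free*.

## 3. Sum (sequence) nodes

The operator of [1] moves probability mass in one direction. This shifts the mean, which is fatal in a long sum. Our operator preserves the mean, and its cells are small both in value and in tail probability.

> **Algorithm 1:** $\operatorname{UniformTrim}(X,\gamma)$, for an integer-valued $X$ of finite support
>
> 1. Subtract an integer median of $X$, and call the result $Y$.
> 2. Put two positive support points $y$ in the same *cell* if they agree in both $\lfloor\log_{1+\gamma}y\rfloor$ and $\lfloor\log_{1+\gamma}P(Y\ge y)\rfloor$. Treat the negative points symmetrically. Leave $0$ alone.
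> 3. In each cell with extreme points $a<b$, move each point $y$ to $b$ with probability $(y-a)/(b-a)$, and to $a$ otherwise. Call the result $Y'$.
> 4. Return $Y'$ plus the median.

Both keys in step 2 are monotone, so cells are intervals. A positive cell $[a,b]$ satisfies
$$b\le(1+\gamma)a,\qquad P(Y\ge a)\le(1+\gamma)P(Y\ge b),\tag{2}$$
and negative cells satisfy the mirror image of (2). If $X\in\{0,\dots,T+1\}$ and every atom has probability at least $2^{-u}$, then the output has $O((u+\log(T+2))/\gamma)$ support points.

We use Esseen's inequality [5]. If $Y_1,\dots,Y_N$ are independent, and $\tilde Y_i$ is the difference of two independent copies of $Y_i$, then
$$\sup_xP\Big(x\le\sum_iY_i\le x+\lambda\Big)\le C\Big(\sum_iE\min(\tilde Y_i^2/\lambda^2,1)\Big)^{-1/2}.\tag{3}$$

**Theorem 1.** There is a constant $c>0$ with the following property. Let $0<\eta\le1$, $\Lambda\ge1$ and $0<\gamma\le c\eta^3/\Lambda$. Let $S$ and $S'$ be sums of $N$ independent copies of $X$ and of $\operatorname{UniformTrim}(X,\gamma)$, respectively. Then, for every $N$ and $t$,
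$$P(S'>t)\le(1+\eta)P(S>t)+e^{-\Lambda},$$
and the same holds with $S$ and $S'$ exchanged.

*Proof.* We work with $Y$ and $Y'$. Put $\kappa=C_1\Lambda/\eta^2$, where $C_1$ is a large constant. We choose $c$ after $C_1$, so that $\gamma\kappa$ is an arbitrarily small multiple of $\eta$.

If $NP(Y\ne0)\le\kappa$, put $\lambda=1/2$. Otherwise choose $\lambda$, by continuity, so that
$$N\,E\min(Y^2/\lambda^2,1)=\kappa.\tag{4}$$
In both cases $NP(|Y|>\lambda)\le\kappa$. Call a cell *far* if it contains a point of absolute value greater than $\lambda$, and *near* otherwise.

We round the cells in three steps. Each step changes every tail of the sum, in either direction, by at most a factor $1+\eta/4$ and an additive $e^{-\Lambda}/8$. Composing the steps proves the theorem.

*Step 1: near cells.* If $\lambda=1/2$ there is nothing to round, so assume (4). By (2), the displacement of one copy has absolute value at most $\gamma|Y|\mathbf 1_{|Y|\le\lambda}$. It also has mean zero. The total displacement therefore has variance at most $\gamma^2\kappa\lambda^2$. By Bernstein's inequality, its absolute value exceeds $\lambda$ with probability at most $2e^{-1/(3\gamma)}$.

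It remains to show that a shift by $\lambda$ has little effect. We claim that, for all $t$,
$$P(S>t-\lambda)\le\big(1+O(\sqrt{\Lambda/\kappa})\big)P(S>t)+e^{-8\Lambda}.\tag{5}$$

Since $0$ is a median, an independent copy of $Y$ lies on the opposite side of $0$, or at $0$, with probability at least $1/2$. Hence $E\min(\tilde Y^2/\lambda^2,1)\ge\kappa/(2N)$.

Form groups of $\lceil C_0N/\kappa\rceil$ copies. As $\kappa\le N$, there are $k=\Omega(\kappa)$ complete groups. For a large enough constant $C_0$, inequality (3) shows that the sum $U$ of a group lies in any interval of length $\lambda$ with probability less than $1/2$. So the quantile function $q$ of $U$ satisfies $q(v+\frac12)-q(v)>\lambda$ for all $0<v<\frac12$.

Generate the sum of group $i$ as $q(v_i+\xi_i/2)$, where $v_i$ is uniform in $(0,\frac12)$ and $\xi_i$ is a fair bit. Condition on the $v_i$ and on the ungrouped copies. Then $S$ is a function of $\xi\in\{0,1\}^k$, and raising any bit increases it by more than $\lambda$.

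Let $\xi^+$ be obtained from $\xi$ by raising a uniformly chosen zero. A given vector with $j+1$ ones equals $\xi^+$ with probability $2^{-k}(j+1)/(k-j)$. This is at most $2^{-k}(1+O(\sqrt{\Lambda/k}))$ if $j\le k/2+2\sqrt{k\Lambda}$. By Hoeffding's inequality, $\xi$ has more ones than this with probability at most $e^{-8\Lambda}$. Since $S(\xi)>t-\lambda$ implies $S(\xi^+)>t$, we obtain (5).

Applying (5) at $t$ and at $t+\lambda$, together with the displacement bound, gives both directions of this step.

*Step 2: far negative cells.* By (2), rounding these cells changes the tail of one copy by at most $\gamma P(|Y|>\lambda)\le\gamma\kappa/N$. The change occurs only at negative arguments, where the tail is at least $1/2$. It is therefore a factor of at most $1+2\gamma\kappa/N$. A bound on the ratio of tails survives the addition of an independent variable. Replacing the copies one at a time costs a factor of at most $e^{2\gamma\kappa}$.

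*Step 3: far positive cells.* By (2), the expected number of copies in these cells is at most $2\kappa$. By Chernoff's bound, there are more than $12\kappa$ with probability at most $2^{-12\kappa}$. Condition on which copies these are; rounding does not affect this set. By (2), rounding changes the conditional tail of each by a factor of at most $1+\gamma$. The total factor is at most $(1+\gamma)^{12\kappa}$. ∎

## 4. Parallel nodes

An absolute error in each of many parallel branches adds up. A relative error in the tail is paid only along one chain, as the next lemma shows.

**Lemma 1.** Consider a finite task tree in which $k$ leaves have independent nonnegative random durations and the other leaves have fixed nonnegative durations. Let $X$ and $X'$ be its makespans when the random durations are $Y_i$ and $Y_i'$, respectively. Suppose that $\theta,\alpha\ge1$, $\varphi\ge0$ and
$$P(Y_i'>x)\le\theta P(Y_i>x/\alpha)+\varphi\qquad\text{for all $i$ and all }x\ge0.$$
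Then, for $t\ge0$,
$$P(X'>t)\le\theta^hP(X>t/\alpha)+k\varphi$$
in each of the following cases:

- (a) every chain contains at most $h$ random leaves;
- (b) every $Y_i'$ takes values in $\{0\}\cup[1,\infty)$, and $h\ge\lfloor t\rfloor+1$.

*Proof.* Move the top $\varphi$ of the probability mass of each $Y_i'$ to $0$. This costs at most $k\varphi$ and reduces the claim to $\varphi=0$.

Now keep each $Y_i'$ independently with probability $1/\theta$, and otherwise set it to $0$. The thinned variable is stochastically dominated by $\alpha Y_i$. So the thinned makespan exceeds $t$ with probability at most $P(X>t/\alpha)$.

If $X'>t$, then in either case some $h$ or fewer random leaves of one chain, together with its fixed leaves, already have total duration greater than $t$. They are all kept with probability at least $\theta^{-h}$. ∎

## 5. Recursive tasks

We replace recursion by a circuit whose size is polynomial in the logarithm of the tree size. A *weighted grammar* has terminal, unary and binary rules, each with a nonnegative weight. The weight of a derivation tree is the product of the weights of its rules. A terminal may itself stand for a weighted family, such as a distribution. A *context* is a tree with one hole.

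A *circuit* computes weighted families of trees and contexts. Its *union* gates take disjoint unions. Its *product* gates apply a rule to given subtrees, or insert a tree or a context into a hole, in all possible ways, multiplying the weights.

**Lemma 2.** Given a weighted grammar and $L\ge1$, one can construct, in time polynomial in $L$ and the size of the grammar, a circuit with $O(L^2)$ product gates on every path and with the following property. For each symbol, it generates a set of finite derivation trees, each exactly once and with its correct weight. This set contains all trees with at most $2^L$ nodes.

*Proof.* We use the Strahler number, which we call the rank. A leaf has rank $0$, and a unary node has the rank of its child. A binary node has the larger of the ranks of its children if they differ, and their common rank plus one otherwise. A tree of rank $k$ has at least $2^k$ leaves.

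Starting from the root of a tree of rank $k$, move to the child of rank $k$ for as long as there is one. This decomposes the tree uniquely into a *spine* and a *base*. Each step of the spine is a unary node, or a binary node with a side tree of rank less than $k$. The base is a leaf if $k=0$, and otherwise a binary node with two children of rank $k-1$.

We build vectors $\mathsf T_0,\dots,\mathsf T_L$ of families, indexed by symbols. Let $\mathsf B_k$ be the vector of bases, with children from $\mathsf T_{k-1}$ when $k\geq1$. Let $\mathsf M_k(A,B)$ be the family of one-step contexts with root $A$ and hole $B$ whose side tree, if any, is in $\mathsf T_0\cup\dots\cup\mathsf T_{k-1}$. Put
$$\mathsf T_k=\sum_{i<2^L}\mathsf M_k^{\,i}\,\mathsf B_k=(I+\mathsf M_k)(I+\mathsf M_k^2)(I+\mathsf M_k^4)\cdots(I+\mathsf M_k^{2^{L-1}})\,\mathsf B_k.$$
Repeated squaring evaluates this with $O(L)$ matrix products. The output is the union of the $\mathsf T_k$.

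Uniqueness of the decomposition shows that no tree is generated twice. A tree with at most $2^L$ nodes has rank at most $L$, and all its spines are shorter than $2^L$. It is therefore generated. ∎

## 6. Libraries of bounded join depth

Call a task *null* if it reaches no primitive of positive duration. Its makespan is $0$ if its execution is finite, and $\infty$ otherwise. The *pruned execution* is the execution with null tasks left as leaves.

**Lemma 3.** There is an $L=O(s+J+\log(T/\delta))$ for which the following event has probability at most $\delta$: $X\le T$, and the pruned execution has join depth at most $J$ and more than $2^L$ nodes.

*Proof.* By induction on the tree, a finite tree with makespan at most $T$ and join depth at most $J$ has at most $2^JT$ positive leaves.

Explore the pruned execution in rounds. A round takes an unexpanded non-null node. It expands along a fixed simple path to a positive primitive, and stops early if a chance node leaves the path. Each round expands at most $n$ nodes, and finds a new positive leaf with conditional probability at least $2^{-s}$.

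If the pruned execution has more than $2n\nu+1$ nodes, then more than $n\nu$ are non-null, so $\nu$ rounds take place. The event thus has probability at most $P(\operatorname{Bin}(\nu,2^{-s})\le2^JT)$. For $\nu=2^s\lceil2^{J+1}T+4/\delta\rceil$, this is at most $\delta$ by Chebyshev's inequality. ∎

**Theorem 2.** Let $J\ge0$ be an integer, and let $\beta$ be the probability that the execution is finite and has join depth greater than $J$. A deterministic algorithm, polynomial in $s$, $\log T$, $J$, $1/\varepsilon$ and $\log(1/\delta)$, returns $\hat G$ with
$$|\hat G-G(T)|\le\varepsilon G(T)+\delta+2\beta.$$

In particular, $\beta=0$ for libraries without parallel rules, with $J=0$, and for explicit task trees, with $J=n$. If a bound $J_0$ on the expected join depth is known, taking $J=\lceil J_0/\varepsilon\rceil$ gives additive error $O(\varepsilon)+\delta$.

*Proof.* We obtain additive error $O(\delta)+2\beta$; rescaling $\delta$ gives the statement.

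*Removing the recursion.* Treat each null task $A$ as a leaf of duration $0$, weighted by its termination probability $q_A$. Introduce a symbol $A_j$, for $0\le j\le J$, for the pruned executions of $A$ with join depth exactly $j$. Leaves have index $0$, and chance rules preserve the index. A sequence rule gives the rules $A_j\to B_i;C_{j-i}$. A parallel rule gives $A_j\to B_i\parallel C_{i'}$ with $\max(i,i')=j-1$.

Apply Lemma 2 for $j=0,1,\dots,J$ in turn, with $L$ from Lemma 3. At level $j$, the families already built, and parallel compositions of two of them, are terminals. We obtain one circuit of polynomial size. It generates only trees of join depth at most $J$, including all such trees with at most $2^L$ nodes.

No parallel node lies on a spine at its own level. Every context therefore just adds the durations of its side trees, and insertion is sequential composition.

The *mass* of a gate is the total weight of its family. Discard gates of mass zero, and draw from each family in proportion to weight. A union gate becomes a chance rule whose probability is a ratio of masses. A product gate draws its arguments independently. The circuit thus becomes an *acyclic* library $\Pi'$ with polynomially many tasks, say at most $m$. Its executions have at most $2^m$ nodes and join depth at most $J$.

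Let $w\le1$ be the mass of the output, and let $G'$ be the miss probability of $\Pi'$. If $w=0$, put $G'=1$. By Lemma 3,
$$G(T)\le1-w+wG'\le G(T)+\beta+\delta.\tag{6}$$

The numbers $q_A$ form the least fixed point of a probabilistic polynomial system. Etessami, Stewart and Yannakakis [6] compute this fixed point within $2^{-b}$ in time polynomial in $b$ and the size of the system. Using these values changes the middle of (6) by at most $2^{m-b}$.

The masses are then subtraction-free. So we can compute $w$ and all chance probabilities of $\Pi'$ as multiples of $2^{-b}$, with error $O(2^{-b})$ each. This adds an error of $O(2^{m-b})$. We take $b=m+\lceil\log_2(m(T+2)/\delta)\rceil$.

*Evaluating $\Pi'$.* Process the tasks from the bottom up. When the children of $A$ have explicit distributions, compute the exact distribution of $\min(X_A,T+1)$. Apply $\operatorname{UniformTrim}$, round the probabilities to multiples of $2^{-b}$, and replace the rule of $A$ by the result. The supports have size $O((b+\log(T+2))/\gamma)$, so each step takes polynomial time.

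To bound the error of one replacement, treat the occurrences of $A$ as leaves. Condition on the rest of the execution, including the values of all other leaves. Delete the edges from parallel nodes to their children, which splits the tree into *regions*. The $A$-leaves of a region enter the makespan only through their sum, so we merge them into one leaf. A chain meets at most $J+1$ regions.

Theorem 1 applies to each merged leaf, whatever the number of copies in it. By Lemma 1(a), trimming changes the miss probability, in either direction, by at most a factor $(1+\eta)^{J+1}$ and an additive $2^me^{-\Lambda}$. Rounding the probabilities adds at most $2^m(T+2)2^{-b}\le\delta/m$.

Choose $\eta=\varepsilon/(2m(J+1))$, $\Lambda=m+\lceil\ln(m/\delta)\rceil$ and $\gamma=c\eta^3/\Lambda$. After all replacements we have an estimate $\hat G'$ within $\varepsilon G'+O(\delta)$ of $G'$. We return $1-w+w\hat G'$, and (6) completes the proof. ∎

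## 7. Arbitrary libraries: mixed sequence/parallel recursion

With no bound on the join depth, Example 1 rules out any global bound of the form $2^{\mathrm{poly}(s)}$ on the relevant tree size. We instead work with one strongly connected component of tasks at a time, and maintain relative errors. In this section $K$ denotes a quantity $2^{O(s^2)}$ that may change from line to line, and $|\cdot|$ is the maximum norm.

Let $\mathcal C$ be a component other than a primitive task. The *local tree* of $A\in\mathcal C$ is its execution, cut off at the first nodes outside $\mathcal C$. These nodes are the *exits*. Let $N$ be the number of nodes of the local tree that belong to $\mathcal C$.

For $A,B\in\mathcal C$, let $M_{AB}$ be the expected number of children of type $B$ of a node of type $A$. Let $\rho$ be the spectral radius of $M$. A sequence or parallel rule of $\mathcal C$ is *branching* if both children are in $\mathcal C$. We call $\mathcal C$

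- *subcritical* if $\rho<1$;
- *critical* if $\rho=1$ and it has a branching rule;
- *divergent* otherwise.

Linear programming decides the type, since $\rho\le1$ exactly when $Mr\le r$ for some $r\ge\mathbf 1$, and similarly for $\rho\ge1$.

If $M\ne0$, let $r$ and $\ell$ be its right and left Perron vectors, with largest entry $1$. The positive entries of $M$ are at least $2^{-s}$, and $\rho\le2$. Following simple paths shows that all entries of $r$ and $\ell$ are at least $1/K$. If $\rho=1$, both vectors are rational and can be computed exactly.

**Lemma 4.** In a subcritical component, $P(N>x)\le e^{1-x/K}$. In a divergent component, $P(N=\infty)\ge1/K$ and $P(x<N<\infty)\le e^{-x/K}$.

*Proof.* If $M=0$, then $N=1$. If $\rho=1$ and there is no branching rule, all row sums of $M$ are at most $1$, and hence equal to $1$. Then $N=\infty$ almost surely.

Otherwise $\rho\neq1$. Let $D\le2^s$ be a common denominator of $M$. Then $D(\rho-1)$ is a nonzero root of the characteristic polynomial of $D(M-I)$, whose coefficients are integers of size at most $K$. Hence $|\rho-1|\ge1/K$.

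Expand the local tree one node at a time. Let $Z_j$ be the sum of $r$ over the unexpanded $\mathcal C$-nodes after $j$ steps. Expanding $A$ changes $Z_j$ by an amount in $[-1,2]$ with mean $(\rho-1)r_A$. The absolute value of this mean is at least some $\mu=1/K$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\pm\mu Z_j/8+j\mu^2/16)$, stopped at $N$, is a supermartingale. The sign is $+$ for $\rho<1$ and $-$ for $\rho>1$. In the first case we obtain $P(N>j)\le e^{1-j\mu^2/16}$. In the second, since $Z_N=0$ when $N<\infty$, we obtain
$$E\big[e^{N\mu^2/16};\,N<\infty\big]\le e^{-\mu r_A/8}\le1-1/K.\qquad∎$$

For a critical component, put $Q(g)_A=g_Bg_C$ if $A$ has a branching rule with children $B,C$, and $Q(g)_A=0$ otherwise.

**Lemma 5.** Let $\mathcal C$ be critical.

- (a) $P(N\ge x)\le K/\sqrt x$ for $x\geq 1$.
- (b) Mark the exits independently, with probabilities depending on their types. Let $v_A$ be the expected number of marked exits among the children of a node $A$. Let $g_A$ be the probability that the local tree of $A$ contains a mark. Then $|v|/K\le g_A\le K\sqrt{|v|}$. Moreover, if $0<K\sqrt{|v|}\le1/2$, then
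$$g_A=r_A\sqrt{\frac{\ell\cdot v}{\ell\cdot Q(r)}}\;\big(1\pm K\sqrt{|v|}\big).\tag{7}$$

*Proof.* In the setting of (b), expanding the root gives
$$g=Mg-Q(g)+v-e,\qquad0\le e\le2|g|\,v.\tag{8}$$
Indeed, chance rules are linear, and a branching rule gives $g_B+g_C-g_Bg_C$. A binary rule with one exit gives $g_B+v_A-g_Bv_A$.

Equation (8) also holds if, instead, each $\mathcal C$-node is marked with probability $u$. In that case $g=u\mathbf 1+(1-u)(Mg-Q(g))$, and we take $v=u\mathbf 1$.

In both settings, the argument for (1) gives $g_A\ge2^{-s}|g|$. Multiplying (8) by $\ell$ gives
$$\ell\cdot Q(g)=\ell\cdot(v-e)\le\ell\cdot v.\tag{9}$$
There is a branching rule, so the left side is at least $|g|^2/K$. Hence $|g|\le K\sqrt{|v|}$. Taking $u=1/x$ proves (a), because a tree with $N\ge x$ contains a mark with probability at least $1-e^{-1}$. In (b) we also have $|g|\ge|v|/2$, which gives the lower bound.

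For (7), note that (8) now gives $|(I-M)g|\le K|v|$. Fix $A_0\in\mathcal C$ and write $g=ar+z$ with $z_{A_0}=0$. Deleting row and column $A_0$ from the irreducible matrix $M$ makes its spectral radius less than $1$. The corresponding submatrix of $I-M$ is therefore invertible, and Cramer's rule bounds the entries of its inverse by $K$. Thus $|z|\le K|v|$ and $0\le a\le K\sqrt{|v|}$.

Substituting in (9) gives $a^2\,\ell\cdot Q(r)=\ell\cdot v\pm K|v|^{3/2}$. Both $\ell\cdot v/|v|$ and $\ell\cdot Q(r)$ lie between $1/K$ and $K$. Solving for $a$ and using $|z|\le K|v|$ proves (7). ∎

By Lemmas 4 and 5, an execution is almost surely finite unless its root reaches a divergent component. So $P(X_C>0)>0$ exactly when $C$ reaches a positive primitive or a divergent component. In that case $P(X_C\ge1)\ge1/K$.

Call a critical component *timed* if it has a sequence rule with children $B$ and $C$, in either order, such that $B\in\mathcal C$ and $P(X_C>0)>0$. This can be tested in polynomial time. In an *untimed* critical component, every sequence node has a child of makespan $0$ almost surely. There $X_A$ is simply the maximum of the makespans of the exits.

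**Lemma 6.** Let $t\ge0$ be an integer.

- (a) For every task, either $G_A(t)=0$ or $G_A(t)\ge2^{-K(t+1)}$.
- (b) In a divergent or timed critical component, $G_A(t)\ge1/(K(t+1))$.

*Proof.* If $A$ reaches a divergent component, then $G_A(t)\ge1/K$ by Lemma 4 and (1). This gives both parts in that case.

For the rest of (a), take a finite execution with makespan greater than $t$. Choose at most $t+1$ leaves of a chain with total duration greater than $t$. They span, with the root, a tree with at most $2t+1$ unbranched segments, whose branch points are sequence nodes. Shorten each segment until no task repeats on it. The resulting partial execution has probability at least $2^{-s(2t+1)}$ and forces $X_A>t$.

For the rest of (b), let $g=(G_A(t))_{A\in\mathcal C}$ with $t\ge1$. A sum is at least a maximum, so $g\ge Mg-Q(g)$. Let $B,C$ be the children of a rule that makes $\mathcal C$ timed, and put $\sigma=P(X_C\ge1)\ge1/K$. In the coordinate of this rule, the inequality has a surplus of at least

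- $\sigma P(X_B=t)$, if $C\notin\mathcal C$;
- $P(X_B=t)\,P(1\le X_C\le t)$, if $C\in\mathcal C$.

Suppose that $C\notin\mathcal C$ or $G_C(t)\le\sigma/2$. Then the surplus is at least $\sigma P(X_B=t)/2$. Multiplying by $\ell$ and using (1) gives
$$G_B(t-1)-G_B(t)=P(X_B=t)\le K\,\ell\cdot Q(g)\le KG_B(t)^2.$$
In the remaining case $G_B(t)\ge1/K$ by (1), so the bound $G_B(t-1)-G_B(t)\le KG_B(t)^2$ is trivial.

Now $G_B(0)\ge1/K$, since $B$ reaches $C$. It follows that $G_B(t)>0$ and $1/G_B(t)-1/G_B(t-1)\le K$ for all $t\geq1$. Summing, and applying (1), proves (b). ∎

**Theorem 3.** For every library, a deterministic algorithm, polynomial in $s$, $\log T$, $1/\varepsilon$ and $\log(1/\delta)$, returns a floating-point number $\hat G$ with
$$(1-\delta)\,G(T)\le\hat G\le(1+\delta)\,G\big(T/(1+\varepsilon)\big).$$

*Proof.* Write $\bar X_A=\min(X_A,T+1)$. Let the *grid* consist of $0$, $T+1$ and the powers of $1+\gamma$ in $[1,T+1]$. A variable $X_A'$ on the grid is an *$(\alpha,\zeta)$-approximation* of $A$ if, for all $t\ge0$,
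$$e^{-\zeta}P(\bar X_A>t)\le P(X_A'>t)\le e^{\zeta}P(\bar X_A>t/\alpha).\tag{10}$$
We store it as a list of floating-point weights, normalized by their sum. Rounding up gives a $(1+\gamma,0)$-approximation of a primitive task.

Take
$$\eta=\frac{c_1\delta}{(T+2)^n},\qquad L=\Theta\big(s^2+\log(T/\eta)\big),\qquad\gamma=\frac{c_1\varepsilon}{nL^2},$$
where $c_1$ is a small constant and the constant in $L$ is large. We process the components from the bottom up. From $(\alpha,\zeta)$-approximations of the exits of $\mathcal C$, we compute
$$\big(\alpha(1+\gamma)^{O(L^2)},\ (T+1)\zeta+O(\eta)\big)\text{-approximations}\tag{11}$$
of its tasks. After at most $n$ levels, $\alpha\le1+\varepsilon$ and $e^\zeta\le1+\delta$. Returning $P(X'>T)$, with the spare precision afforded by $c_1$, then proves the theorem.

*Evaluating the circuit.* Apply Lemma 2 to the grammar of local trees, with the approximations of the exits as terminals. Every context acts on the makespan in its hole as $x\mapsto\max(x+a,b)$. A sequence step with side value $y$ has $(a,b)=(y,0)$. A parallel step has $(0,y)$, and a chance step has $(0,0)$. Inserting $(a',b')$ into $(a,b)$ gives $(a+a',\max(a+b',b))$.

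Represent a family of trees by its weights on the grid, and a family of contexts by its weights on pairs of grid points. After each product gate, cap every coordinate at $T+1$ and round it up to the grid. Only sums and maxima occur, and all values lie in $\{0\}\cup[1,T+1]$. So the value assigned to each generated tree is at least its capped makespan, and at most $(1+\gamma)^{O(L^2)}$ times that. The grid has $O(\log(T+1)/\gamma)$ points, so this is a subtraction-free program of polynomial length.

Call a local tree *discarded* if the circuit does not generate it. A finite discarded tree has $2N+1>2^L$. Whether a local tree is discarded does not depend on the makespans of its exits.

*Subcritical components.* Give discarded trees the value $0$. First consider this modification with the true exits. By Lemma 4 and the choice of $L$, a tree is discarded with probability at most $\eta2^{-K(T+1)}$. By Lemma 6(a), the modification changes each tail of $\bar X_A$ by a factor $1\pm\eta$.

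Next replace the true exits by their approximations. Condition on the local tree, and apply Lemma 1(b) in both directions with $h=T+1$. This costs a stretch $\alpha$ and a factor $e^{(T+1)\zeta}$. Adding the rounding in the circuit gives (11).

*Divergent and timed critical components.* Give discarded trees the value $T+1$. This is the correct value for infinite local trees. By Lemmas 4 and 5(a), the finite discarded trees have probability at most $\eta/(K(T+1))$. By Lemma 6(b), this again changes each tail by a factor $1\pm\eta$. The rest of the argument is the same.

In both cases the discarded mass is one minus the generated mass, which is the only subtraction. We compute it to absolute error $\eta/(K(T+1))$. If it is placed at $0$, this error affects only the normalization. If it is placed at $T+1$, every tail below $T+1$ is at least $1/(K(T+1))$. Either way the relative error is $O(\eta)$.

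*Untimed critical components.* Let $X^\sharp$ be the maximum of the approximate values of the exits. By Lemma 1(a) with $h=1$, it is an $(\alpha,\zeta)$-approximation. By (10), a task of makespan $0$ has the approximation $0$, so the circuit evaluates this maximum without rounding.

For each grid point $t$, mark the exits whose approximate value exceeds $t$. Then $P(X^\sharp>t)$ is the number $g_A$ of Lemma 5(b), and we can compute $v$. There are three cases.

- If $v=0$, then $g_A=0$.
- If $0<K\sqrt{|v|}\le\eta$, formula (7) gives $g_A$ to relative error $O(\eta)$.
- Otherwise $g_A\ge\eta^2/K$. The circuit gives $g_A$ up to the discarded mass, which is at most $\eta^3/K$ by Lemma 5(a) and the choice of $L$.

Make these estimates monotone in $t$ by taking running maxima from the right, and cap them at $1$. This preserves their relative error. Successive differences give the weights of $X_A'$, and (11) holds.

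Finally, the mantissa length is the same polynomial for every component. Each component adds only polynomially many bits to the exponents. The total time is therefore polynomial. ∎

**Theorem 4.** The expected makespan is finite if and only if the root reaches no divergent and no timed critical component. This is decidable in polynomial time. When it is finite, it can be computed deterministically within a factor $1\pm\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$.

*Proof.* If such a component is reachable, then $\sum_tG(t)=\infty$ by Lemma 6(b) and (1).

Otherwise we show, from the bottom up, that $E\,e^{X_A/H}\le2$ for a number $H$ that grows by a factor $K$ per component. For primitives, $H=2^{s+1}$ suffices. Suppose that $H$ works for the exits of $\mathcal C$, and let $H'\ge H$.

If $\mathcal C$ is subcritical, $X_A$ is at most the sum of at most $N+1$ exit values. By Jensen's inequality, $E\,e^{X_A/H'}\le E\,2^{(N+1)H/H'}$. By Lemma 4, this is at most $2$ for some $H'=KH$.

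If $\mathcal C$ is untimed critical, Lemma 5(b) gives $G_A(t)\le Ke^{-t/(2H)}$. Integrating shows again that some $H'=KH$ works.

Thus $H=2^{O(s^3)}$ works for the root, and $EX-E\min(X,T+1)\le2He^{-T/H}$. Also, either $EX=0$ or $EX\ge2^{-s}$. So for some $T=O(H(s^3+\log(1/\varepsilon)))$, capping at $T+1$ changes the mean by a factor $1\pm\varepsilon/4$.

Run the algorithm of Theorem 3 with this $T$ and with both accuracy parameters equal to $\varepsilon/8$. Integrating (10) shows that $EX'$ is the required estimate. ∎

## 8. Complexity results

Cohen, Shimony and Weiss [1] showed that the exact expected makespan of a tree is hard to compute. Repetition turns an exact expectation into a sharp threshold, so for libraries even a crude estimate is hard.

**Theorem 5.** The following hold already for acyclic libraries.

- (a) Estimating $G(T)$ within additive error $1/4$ is #P-hard under Turing reductions.
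- (b) Unless $\mathrm P=\mathrm P^{\#\mathrm P}$, the time in Theorem 3 cannot be made polynomial in $\log(1/\varepsilon)$, even for $\delta=1/4$.
- (c) Under the Exponential Time Hypothesis, no deterministic algorithm achieves additive error $1/4$ in time $J^{o(1)}\operatorname{poly}(s,\log T)$ for libraries of join depth at most $J$.

*Proof.* We reduce from #Knapsack. Given weights $a_1,\dots,a_k$ and a capacity $W$, let $Y=\sum_ia_i\xi_i$, where the $\xi_i$ are fair bits. As in [1], we use a difference of two expectations:
$$P(Y\le W)=E\max(Y,W+1)-E\max(Y,W).$$
Let $Z$ be either maximum. It is the makespan of a small library of join depth $1$. It lies in $[0,H]$, where $H=W+1+\sum_ia_i$, and $2^kEZ$ is an integer.

Let $N$ be the least power of two with $N\ge2^{2k+8}H^2$. Using $\log_2N$ doubling rules, run $N$ copies of $Z$ in sequence. By Chebyshev's inequality, the makespan is within $N2^{-k-2}$ of $N\,EZ$ with probability at least $15/16$.

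For an integer $0\le i\le2^kH$, put $T=N(i+\frac12)2^{-k}$ and $\varepsilon=2^{-k-2}/(H+1)$. If $2^kEZ>i$, then $G(T)\ge15/16$. Otherwise $G(T)\le G(T/(1+\varepsilon))\le1/16$.

An algorithm as in (a) or (b) distinguishes these cases. Binary search then finds $EZ$ exactly, and hence the number of knapsack solutions.

For (c), the Exponential Time Hypothesis excludes time $2^{o(k)}$ for 3-SAT instances with $k$ variables and clauses in total [7]. The textbook reduction turns such an instance into a Subset Sum instance with $O(k)$ numbers of $O(k)$ bits. Two knapsack counts decide it. The libraries above then have join depth $N=2^{O(k)}$, so an algorithm as in (c) would take time $2^{o(k)}$. ∎

## 9. Dependencies through task outcomes

In many plans, what happens next depends on how a subtask ended. Suppose that every task returns an outcome from an explicit finite set. A primitive returns a fixed outcome, and a chance node returns that of its child. A parallel node returns a given function of the two outcomes. In a sequence, the outcome of the first task selects the second task, whose outcome is returned.

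**Theorem 6.** Suppose that we are given a library with outcomes and a bound $W$ on the expected number of nodes of its execution. Then Theorem 2 holds, with time also polynomial in $\log W$. Moreover, in time polynomial in $s$, $\log T$, $\log W$, $1/\varepsilon$ and $\log(1/\delta)$, one can compute $\hat G$ with
$$G(T)-\delta\le\hat G\le G(T/(1+\varepsilon))+\delta.$$

*Proof.* Form the weighted grammar whose symbols are pairs of a task and an outcome. Each finite execution is exactly one derivation tree, whose weight is its probability. Choose $L$ with $2^L\ge2W/\delta$. By Markov's inequality, executions with more than $2^L$ nodes have probability at most $\delta/2$.

This bound replaces Lemma 3 and the treatment of null tasks in the proof of Theorem 2. The rest of that proof uses only the weighted grammar.

For the second claim, apply Lemma 2 to the whole grammar. Evaluate the circuit on the grid, as in the proof of Theorem 3, and place the missing mass at $T+1$. ∎

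Some restriction of this kind is to be expected. Outcomes can encode the exits of a recursive Markov chain, and any nontrivial approximation of the termination probability of such a chain is PosSLP-hard [8].

## 10. Discussion

Reuse and recursion do not make the makespan distribution hard to approximate, as long as the deadline has a little slack. With an exact deadline, hardness requires many joins in series. Sequential length and parallel width alone do not cause it. Several questions remain.

**Efficiency.** We have not optimized the polynomials, and we report no experiments. The operator $\operatorname{UniformTrim}$ is simple enough to be tried separately, on plans with long fixed loops.

**Very rare misses at an exact deadline.** Theorem 2 has the additive term $\delta$, which may be exponentially small. Theorem 3 has no such term, but needs slack. We do not know whether purely relative error is possible for an exact deadline and bounded join depth.

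**Decisions and precedence.** Our choices are random, and tasks are composed only in series or in parallel. The results do not cover a planner that chooses methods at run time, or arbitrary precedence constraints.

## 11. Related work

**Explicit trees and sums.** The starting point is the scheme of Cohen, Shimony and Weiss [1]. Compressing a distribution at geometrically spaced quantiles underlies the deterministic schemes for counting knapsack solutions [9] and for sums of random variables [10]. These algorithms are polynomial in the number of summands. The support size in Theorem 1 does not depend on that number.

**Recursive parallel programs.** Gelenbe [3] computes execution-time distributions of random series-parallel programs numerically, and Gutjahr and Pflug [11] bound their mean. The closest model to ours is the probabilistic split-join system of Kiefer and Wojtczak [4], which has unit-time steps and outcomes. They compute the time distribution by dynamic programming up to the deadline, and approximate the expectation by summing its tail. They also show that, with unit-time steps, expected time is finite exactly when expected work is. With zero-duration steps this equivalence fails, as Example 1 shows. Zhou, Wang and Reps [12] analyze costs built with maxima and retries, summarizing a distribution by a finite prefix and a geometric tail. To our knowledge, no earlier algorithm for the makespan of recursive sequence/parallel plans is polynomial in the bit length of the plan and the deadline.

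**Branching processes and grammars.** Etessami, Stewart and Yannakakis [6] approximate termination probabilities in polynomial time, and Theorem 2 uses their result. Theorem 3 extends polynomial-time approximation from the probability of finishing to the distribution of the finishing time. Brázdil, Kiefer, Kučera and Hutařová Vařeková [13] prove tail bounds for sequential recursive programs. Lemmas 4 and 5(a) are quantitative statements of the same familiar kind. Haase and Kiefer [14] show that the exact budget problem for Markov chains with binary costs is hard for PP and PosSLP. Such chains are libraries of join depth $0$.

**Techniques.** Decomposing derivation trees by Strahler number, as in Lemma 2, comes from the analysis of Newton's method by Esparza, Kiefer and Luttenberger [15]. The proof of Theorem 1 separates large from small jumps and absorbs the latter by anti-concentration. This follows the method of Kolmogorov's uniform limit theorems [16]. Its bit-raising step is in the spirit of Erdős's proof of the Littlewood–Offord bound [17]. Mean-preserving discretization of small values is used in stochastic optimization, for example by Li and Yuan [18].
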